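# Exact Quantile Regression with Gaussian Covariates in Polylogarithmically Many Interior-Point Steps

Claude

*Autonomous unpublished manuscript*

We study the exact solution of sample average approximation (SAA) with pinball costs, the linear program behind quantile regression and the feature-based newsvendor. There are $n$ scenarios and $p\le(1-c_*)n$ decision variables, with $c_*>0$ fixed. All but a fixed number of the covariates are Gaussian and independent of the errors and of the remaining covariates, which are sub-Gaussian. The errors have finite variance and a conditional density that is bounded above and locally bounded below. With probability tending to one, a path-following method finds an exact minimizer using $O(\log^3n)$ weighted least-squares factorizations, $O(\log^4n)$ solves, and one final problem with a bounded number of unknowns. These counts are uniform in $p$. The proof shows that every coordinate of the central path moves at relative speed $O(\log^2n)$. Its main tool is a finite-sample density bound for the minimizer of a convex function over a random subspace.

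## 1 Introduction

A least-squares problem is solved by one linear system. Its pinball counterpart is a linear program, and an interior-point method solves it by a sequence of weighted least-squares problems. The number of these problems is known to be small in practice (Portnoy and Koenker, 1997). We prove that it is polylogarithmic in a regression model with Gaussian covariates, even when the dimension is proportional to the sample size.

Chen, Fu, Tu and Zhang (2026) show that smoothness of the expected cost speeds up the solution of a nonsmooth SAA problem. When $p\log n/n\to0$, their subgradient iterates come within $O(p\log n/n)$ of the SAA solution in $O(\log n)$ updates. They also identify the limit of this mechanism. The pinball objective is not approximately smooth below distance $p/n$, and smoothing with a bounded smoothness constant needs a bandwidth of at least that order. We show that randomness continues to help below this scale, down to the optimal vertex.

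Our main probabilistic result concerns barrier smoothing. Let $r(h)$ be the residual vector of the smoothed SAA solution at bandwidth $h$. Under the assumptions of Section 2, for every fixed $A$ and with probability tending to one,
$$
\Big|\frac{\mathrm d r_i(h)}{\mathrm d\log h}\Big|\le C(\log n)^2\,\{h+|r_i(h)|\}
$$
for all scenarios $i$ and all $n^{-A}\le h\le A$. The bound valid for arbitrary data has $\sqrt n$ in place of $(\log n)^2$. The bandwidth can therefore be reduced by a factor $1-c/\log^2n$ while the curvature of every scenario stays almost unchanged. One factorization serves for each reduction.

For general linear programs, path following takes $O(\sqrt n)$ iterations to halve the duality gap (Renegar, 1988), and reweighted barriers reduce this to $\tilde O(\sqrt p)$ (Lee and Sidford, 2014). Ye (1994), Anstreicher et al. (1999), and Dunagan et al. (2011) analyze random and perturbed linear programs. They use randomness to bound the final accuracy required, and their iteration counts retain a power of the problem size. We know of no earlier polylogarithmic bound for quantile regression with $p$ growing polynomially in $n$.

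Mizuno, Todd and Ye (1993) proposed an explanation of long steps. If the scaled constraint space were uniformly random at each iteration, the search direction would be spread over all coordinates. They present this as a heuristic, since the scaling is computed from the constraints themselves. We show that at a central point this dependence has only two effects. It fixes two directions, and it reweights the rest of the subspace by a determinant of polynomial second moment. A second argument controls the motion in the fixed directions. It uses two-sided counts of scenarios near the breakpoint, the quantity that underlies approximate smoothness and strong convexity in Chen et al. (2026).

Several ingredients have precedents. Corrected residuals of high-dimensional M-estimators are approximately Gaussian (El Karoui et al., 2013; Thrampoulidis et al., 2015; Bellec and Shen, 2022). We need a bound on their joint density that does not depend on the loss. Its proof combines a Kac–Rice calculation (Azaïs and Wschebor, 2009), used for empirical risks by Asgari et al. (2025), with the normal map that appears in the Steiner formula for cones (McCoy and Tropp, 2014). The recentering step uses stability of Hessians on boxes (Cohen et al., 2017) and the quadratic extension of Kathuria et al. (2020). The final step uses a perturbation argument of the kind in Spielman and Teng (2003).

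### 1.1 Organization and notation

Section 2 gives the model and the algorithm. Section 3 bounds the velocity of the central path and states the density bound. Section 4 gives the iteration bound and applications. The proofs are in the Appendix.

We write $|\cdot|_1$, $|\cdot|_2$, $|\cdot|_\infty$ for the usual vector norms, $v_J$ for the subvector on an index set $J$, and $\operatorname{col}Z$ for the column space of $Z$. Products of vectors without a transpose are coordinatewise, and scalar functions act coordinatewise. We put $\ell=\log n$, and $\tilde O$ hides powers of $\ell$. Constants $c,C>0$, including those implied by $\asymp$, may change between occurrences. They depend only on the quantile level, the fixed quantities in Assumptions 1 and 2, and the exponent $A$. Throughout, $n$ is sufficiently large.

## 2 Problem and regularity conditions

For $\tau\in(0,1)$, let $f(x)=\max\{\tau x,(\tau-1)x\}$. We minimize
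$$
\mathcal L(\theta)=\sum_{i=1}^nf(Y_i-Z_i^{\rm T}\theta),\qquad\theta\in\mathbb R^p. \tag{1}
$$

### 2.1 Scenario model

**Assumption 1.** We have $Z_i=(X_i,G_i)\in\mathbb R^k\times\mathbb R^d$ and $Y_i=Z_i^{\rm T}\theta_0+\varepsilon_i$, with $\theta_0$ arbitrary. The pairs $(X_i,\varepsilon_i)$ are i.i.d., and neither $k$ nor their law depends on $n$. The $G_i$ are i.i.d. standard Gaussian vectors, independent of these pairs. The dimensions satisfy $d\ge2$ and $p=k+d\le(1-c_*)n$ for a fixed $c_*>0$.

**Assumption 2.** The vector $X_1$ is sub-Gaussian, $\mathbb EX_1X_1^{\rm T}$ is positive definite, and $\mathbb E\varepsilon_1^2<\infty$. The conditional density $\rho(y\mid x)$ of $\varepsilon_1$ given $X_1=x$ is bounded above. It is bounded away from zero on every bounded set of pairs $(x,y)$.

The block $X_i$ may contain an intercept and discrete covariates. The error need not have conditional quantile zero, so the linear rule may be misspecified. We write $Z=[X,G]$ for the design matrix.

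### 2.2 Barrier smoothing

For $u\in(\tau-1,\tau)$, define
$$
B(u)=-\log(\tau-u)-\log(1-\tau+u)-\Big(\frac1\tau-\frac1{1-\tau}\Big)u.
$$
The linear term makes $B'(0)=0$. Put $g=(B')^{-1}$ and
$$
f_h(x)=\max_u\{ux-hB(u)\},\qquad s_h(x)=h\sqrt{B''(g(x/h))}.
$$
We have $B''\ge8$ and $|B'''|\le2(B'')^{3/2}$. Both $1+|B'(u)|$ and $\sqrt{B''(u)}$ are of the order of the reciprocal distance from $u$ to $\{\tau-1,\tau\}$. Hence
$$
f_h'(x)=g(x/h),\qquad f_h''(x)=\frac h{s_h(x)^2}\le\frac1{8h},\qquad s_h(x)\asymp h+|x|,\qquad|s_h'(x)|\le1. \tag{2}
$$

Let $\theta(h)$ minimize $\sum_if_h(Y_i-Z_i^{\rm T}\theta)$, and write
$$
r=Y-Z\theta(h),\qquad u=g(r/h),\qquad s_i=s_h(r_i),\qquad S=\operatorname{diag}(s_i).
$$
Optimality means $Z^{\rm T}u=0$. When the design contains an intercept, $u(h)$ is the usual logarithmic-barrier central path of the dual program
$$
\max\{Y^{\rm T}u:\ Z^{\rm T}u=0,\ \tau-1\le u_i\le\tau\}.
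$$

A dot denotes differentiation in $\log h$. Differentiating the optimality condition gives $Z^{\rm T}S^{-2}(\dot r-r)=0$, and $\dot r\in\operatorname{col}Z$. Thus $\dot r$ is a weighted least-squares fit of $r$:
$$
S^{-1}\dot r=Pb,\qquad b=S^{-1}r,\qquad|b|_\infty\le C, \tag{3}
$$
where $P$ is the orthogonal projection onto $\operatorname{col}(S^{-1}Z)$. Since $\dot s_i=s_i+s_h'(r_i)(\dot r_i-r_i)$, we also have
$$
|\dot s_i/s_i|\le C+|\dot r_i/s_i|. \tag{4}
$$

### 2.3 A three-phase scheme

Phase 1 moves from least squares to the central path. Phase 2 follows the path to a polynomially small bandwidth. Phase 3 fixes the scenarios that are fitted exactly. The parameter $K\ge1$ sets the step length.

**Algorithm 1.**

1. *Phase 1.* Start at the least-squares solution $\theta$ and set $h_0=|Y-Z\theta|_2/\sqrt n$. Repeat $\lceil K\ell\rceil$ times
$$
\theta\leftarrow\theta+h_0(Z^{\rm T}Z)^{-1}Z^{\rm T}f_{h_0}'(Y-Z\theta).
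$$
2. *Phase 2.* For $j=1,\dots,\lceil16K\ell^3\rceil$, set $h=h_j=h_0\exp\{-j/(K\ell^2)\}$ and do the following.
   - Put $\bar r=Y-Z\theta$, $\bar s_i=s_h(\bar r_i)$, and $W=\operatorname{diag}(h/\bar s_i^2)$.
   - Let $F_i$ equal $f_h$ on $I_i=[\bar r_i-\bar s_i/8,\ \bar r_i+\bar s_i/8]$. Continue it beyond each endpoint by its second-order Taylor polynomial at that endpoint.
   - Repeat $\lceil\ell\rceil+5$ times
$$
\theta\leftarrow\theta+(Z^{\rm T}WZ)^{-1}\sum_iZ_iF_i'(Y_i-Z_i^{\rm T}\theta).
$$
3. *Phase 3.* Let $J=\{i:|Y_i-Z_i^{\rm T}\theta|\le h_0n^{-5}\}$. Return a minimizer of (1) subject to $Z_i^{\rm T}\theta=Y_i$ for $i\in J$.

The residuals produced by the algorithm depend only on $\operatorname{col}Z$ and on $Y$ modulo this space. The algorithm therefore does not need to know $k$, the Gaussian directions, or the covariance of the covariates.

## 3 Velocity of the central path

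### 3.1 A uniform bound

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix $A\ge1$. With probability tending to one, uniformly in $d$ and $\theta_0$,*
$$
\sup_{n^{-A}\le h\le A}\ \max_{i\le n}\frac{|\dot r_i(h)|}{s_i(h)}\le C\log^2n.
$$

**Remark 1.** In the local coordinates of the barrier, the dual velocity is $\sqrt{B''(u)}\,\dot u=Pb-b$. Theorem 1 bounds its maximum norm by $C\log^2n$. Its Euclidean norm is of order $\sqrt n$, because $\langle b-Pb,Su\rangle=r^{\rm T}u\ge cn$ and $|Su|_2\le C\sqrt n$ by Lemma 2. Following the path by steps of bounded Euclidean local norm thus takes order $\sqrt n$ steps per halving of $h$. The gain comes from moving many coordinates at once.

### 3.2 Minimization over a Gaussian subspace

The proof rests on a general result. Let $E$ be a Euclidean space. Let $\Phi:E\to\mathbb R$ be smooth and coercive, with positive definite Hessian and $\nabla\Phi(0)\ne0$. Let $G$ have $d$ independent standard Gaussian columns in $E$, where $1\le d<\dim E$. For the minimizer $\hat\beta$ of $\Phi(G\beta)$, define
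$$
v=G\hat\beta,\qquad u=-\nabla\Phi(v),\qquad t=|\hat\beta|_2,\qquad x=v/t,\qquad\lambda=\sqrt d\,t/|u|_2.
$$
Almost surely $t>0$ and $u\ne0$. We can write $\operatorname{col}G=\operatorname{span}(v)\oplus V'$, where $V'\subseteq\{u,v\}^\perp$ has dimension $d-1$.

Put $H=\nabla^2\Phi(v)$. Let $\Gamma$ be the compression of $H-Hxx^{\rm T}H/(x^{\rm T}Hx)$ to $\{u,v\}^\perp$, with eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$. Let $q$ be the probability that independent Bernoulli variables with means $\lambda\gamma_j/(1+\lambda\gamma_j)$ have sum $d-1$. The vector $x$ determines $t$, $v$, $u$, $\lambda$, and $q$.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold.*

*(i) The vector $\zeta=(v-\lambda u)/t$ has a density bounded by $C\sqrt d$ times the standard Gaussian density on $E$.*

*(ii) For every $\delta>0$, $\ \mathbb P(q\le\delta)\le C\sqrt d\,\delta$.*

*(iii) Let $\mathbb Q_x$ be the uniform distribution on the $(d-1)$-dimensional subspaces of $\{u,v\}^\perp$. For every measurable family $\mathcal H$ of such subspaces, which may depend on $x$,*
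$$
\mathbb P(V'\in\mathcal H\mid x)\le d\,\mathbb Q_x(\mathcal H)^{1/2}.
$$

No smoothness or curvature constant of $\Phi$ enters these bounds. They therefore remain valid at bandwidths far below $p/n$. We apply the theorem first to the smoothed SAA problem. Part (iii) then lets us treat $V'$ as uniform given the residuals, and we apply the theorem again to the least-squares problem (3).

## 4 Exact solution and applications

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. There is a constant $K_0$ such that, with probability tending to one uniformly in $d$ and $\theta_0$, the following hold for every $K\ge K_0$.*

*(i) Phases 1 and 2 factor $O(K\log^3n)$ matrices $Z^{\rm T}WZ$ with diagonal $W$ and solve $O(K\log^4n)$ systems with them.*

*(ii) The affine set in Phase 3 has dimension at most $k+1$ and contains every minimizer of (1). Hence Algorithm 1 returns an exact SAA solution.*

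In fixed dimension, the sum of $n$ maxima of two affine functions can be minimized in $O(n)$ operations (Zemel, 1984). Phase 3 therefore costs no more, in order, than one least-squares fit. The theorem does not require a unique minimizer. The choice $K=\log\log n$ avoids knowledge of $K_0$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, and that $p\times p$ matrices can be multiplied in $O(p^\alpha)$ operations, where $\alpha>2$. A randomized version of Algorithm 1 returns an exact SAA solution with probability tending to one, using $\tilde O(np+p^\alpha)$ operations on real numbers.*

For comparison, van den Brand et al. (2021) solve arbitrary $\ell_1$ regression problems to high accuracy in $\tilde O(np+p^{2.5})$ operations.

**Example 1.** Consider quantile regression with an intercept and Gaussian covariates of arbitrary mean and nonsingular covariance. Let the errors be i.i.d. and independent of the covariates, with finite variance and a bounded, continuous, positive density. Gaussian, Laplace, and Student errors with more than two degrees of freedom qualify. A linear change of coordinates gives Assumption 1 with $k=1$. For every $3\le p\le(1-c_*)n$, the final problem has at most two unknowns.

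**Example 2.** In the feature-based newsvendor (Ban and Rudin, 2019), the ordering cost is a multiple of the pinball loss. Let the features be as in Assumptions 1 and 2, and let demand be $Z_i^{\rm T}\theta_0+m(X_i)+\sigma(X_i)e_i$. Suppose $m$ is locally bounded and square integrable, $\sigma$ is bounded above and away from zero, and $e_i$ is an error as in Example 1. Theorem 3 then applies to the empirically optimal linear ordering rule, although demand is heteroskedastic and its conditional quantile is nonlinear.

## 5 Conclusion

In the model of Section 2, exact pinball SAA costs a polylogarithmic number of least-squares fits, uniformly in the dimension. The model is narrower than that of Chen et al. (2026), who allow general sub-Gaussian covariates and convex Lipschitz losses. Gaussianity enters through the rotation invariance used in Theorem 2, and we do not know whether Theorem 1 holds for general sub-Gaussian designs. Our iteration bound is for the recentering rule in Algorithm 1. It does not cover the predictor–corrector rules used in standard software, whose iterates can stay far from the central path.

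## Appendix A. Minimization over a Gaussian subspace

### A.1 Proof of Theorem 2

The event $\hat\beta=0$ requires $G^{\rm T}\nabla\Phi(0)=0$. The event $u=0$ requires the global minimizer of $\Phi$, which is nonzero, to lie in $\operatorname{col}G$. Both have probability zero.

**Step 1. The joint law.** If $\langle x,\nabla\Phi(0)\rangle<0$, the function $t\mapsto\Phi(tx)$ has a unique minimizer $t(x)>0$, which is smooth in $x$. Put $u(x)=-\nabla\Phi(t(x)x)$, so that $x\perp u(x)$. Let $\mathcal X$ be the open set of such $x$ with $u(x)\ne0$. We write $\phi$ for standard Gaussian densities.

Consider $F(G,\beta)=G^{\rm T}\nabla\Phi(G\beta)$ on the open set where $G$ is injective, $\beta\ne0$, and $\nabla\Phi(G\beta)\ne0$. Since $\partial_\beta F=G^{\rm T}HG$ is invertible, $F$ is a submersion. The coarea formula defines the measure $\delta(F)\,\mathrm dG\,\mathrm d\beta$ on its zero set. This measure can be evaluated by solving $F=0$ for any $d$ coordinates with nonzero Jacobian and dividing by that Jacobian. Solving for $\beta$ gives, for every nonnegative measurable $\varphi=\varphi(x,V')$,
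$$
\mathbb E\varphi=\int\varphi\,\det(G^{\rm T}HG)\,\phi(G)\,\delta(F)\,\mathrm dG\,\mathrm d\beta.
$$

Now use polar coordinates for $\beta$, with radial factor $t^{d-1}$. By rotation invariance we may take its direction to be the first coordinate vector. Then $G=[x,G']$ and $F=-(x^{\rm T}u,\ G'^{\rm T}u)$, with $u=-\nabla\Phi(tx)$. Solve for $t$ and for the components of the columns of $G'$ along $u$. The Jacobian is triangular, with determinant $(x^{\rm T}Hx)|u|_2^{d-1}$ in absolute value. With $H'=H-Hxx^{\rm T}H/(x^{\rm T}Hx)$, we have
$$
\det(G^{\rm T}HG)=(x^{\rm T}Hx)\det(G'^{\rm T}H'G').
$$
The components of $G'$ along $x$ affect neither this determinant nor $V'$. Therefore
$$
\mathbb E\varphi=\frac{|\mathbb S^{d-1}|}{(2\pi)^{(d-1)/2}}\int_{\mathcal X}\Big(\frac t{|u|_2}\Big)^{d-1}\mathbb E_{G'}\big[\varphi(x,\operatorname{col}G')\det(G'^{\rm T}\Gamma G')\big]\phi(x)\,\mathrm dx, \tag{5}
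$$
where $G'$ has $d-1$ standard Gaussian columns in $\{u,x\}^\perp$. For $d=1$ the empty determinant equals one.

**Step 2. The conditional law.** In an eigenbasis of $\Gamma$, the Cauchy–Binet formula gives
$$
\det(G'^{\rm T}\Gamma G')=\sum_{|I|=d-1}\Big(\prod_{j\in I}\gamma_j\Big)\det(G_I')^2.
$$
Each squared minor is distributed as a product of independent chi-squared variables with $1,\dots,d-1$ degrees of freedom. Its mean is $(d-1)!$, and its $L^2$ norm is $\{d(d+1)/2\}^{1/2}\le d$ times its mean.

By (5), the conditional law of $V'$ is that of $\operatorname{col}G'$ weighted by the normalized determinant. Minkowski's inequality bounds the $L^2$ norm of this weight by $d$. Cauchy–Schwarz proves (iii).

Let $\mathsf e_{d-1}$ denote the elementary symmetric polynomial of degree $d-1$ in the eigenvalues. Taking the mean of the determinant shows that $x$ has density
$$
c_d\,(t/|u|_2)^{d-1}\,\mathsf e_{d-1}(\Gamma)\,\phi(x),\qquad c_d=\frac{|\mathbb S^{d-1}|\,(d-1)!}{(2\pi)^{(d-1)/2}}. \tag{6}
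$$

**Step 3. The normal map.** Put $\hat u=u/|u|_2$. Then $\zeta=\mathcal T(x)$, where $\mathcal T(x)=x-\sqrt d\,\hat u(x)$.

This map is injective on $\mathcal X$. Suppose $\mathcal T(x_1)=\mathcal T(x_2)$, with $\Phi(v_1)\le\Phi(v_2)$. Convexity and $u_2\perp v_2$ give $\langle\hat u_2,x_1\rangle\ge0$. Taking inner products with $\hat u_2$ yields
$$
-\sqrt d=\langle\hat u_2,x_1\rangle-\sqrt d\,\langle\hat u_2,\hat u_1\rangle\ge-\sqrt d\,\langle\hat u_2,\hat u_1\rangle.
$$
Hence $\hat u_1=\hat u_2$, and then $x_1=x_2$.

For an increment $y\perp u$, differentiating $x^{\rm T}u=0$ gives $Dt[y]=-t\,x^{\rm T}Hy/(x^{\rm T}Hx)$, and so $Du[y]=-tH'y$. Thus $D\mathcal T[y]=y+\lambda\Pi H'y$, where $\Pi$ projects onto $u^\perp$. For an arbitrary increment, $D\mathcal T$ preserves the component along $u$. The derivative is block triangular, and $H'x=0$, so $\det D\mathcal T=\det(I+\lambda\Gamma)$.

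Finally, $|\zeta|_2^2=|x|_2^2+d$. Changing variables in (6) shows that, on $\mathcal T(\mathcal X)$, the density of $\zeta$ is
$$
c_d\,d^{-(d-1)/2}e^{d/2}\ \frac{\lambda^{d-1}\mathsf e_{d-1}(\Gamma)}{\det(I+\lambda\Gamma)}\ \phi(\zeta).
$$
The fraction equals $q\le1$. By Stirling's formula the prefactor is asymptotic to $2\sqrt{\pi d}$, so it is at most $C\sqrt d$. This proves (i), and integration over $\{q\le\delta\}$ proves (ii). ∎

### A.2 Fixed directions

Let $\Phi$ be smooth and coercive on $\mathbb R^n$, with positive definite Hessian. Let $\mathcal A$ and $\mathcal B$ be fixed orthogonal subspaces, and let $G$ have $d<\dim E$ standard Gaussian columns in $E=(\mathcal A+\mathcal B)^\perp$. Let $v$ minimize $\Phi$ over $\mathcal A+\operatorname{col}G$, and put $u=-\nabla\Phi(v)$. Define $\bar\Phi(w)=\min_{a\in\mathcal A}\Phi(w+a)$ for $w\in E$.

**Lemma 1.** *If $\nabla\bar\Phi(0)=0$, then $v\in\mathcal A$ and $u\in\mathcal B$. Otherwise let $t,\lambda,q,\gamma_j$ be the quantities of Theorem 2 for $\bar\Phi$. There is a random vector $\zeta\in\mathbb R^n$, with density at most $C\sqrt d\,\phi$, such that*
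$$
v-\lambda u-t\zeta\in\mathcal A+\mathcal B.
$$
*If $w_1\ge\dots\ge w_n$ are the eigenvalues of $\nabla^2\Phi(v)$ and $j_0=\dim\mathcal A+\dim\mathcal B+2$, then $w_{j+j_0}\le\gamma_j\le w_j$.*

*Proof.* The function $\bar\Phi$ is smooth and coercive. Its Hessian is a compression of a Schur complement of $\nabla^2\Phi$, and is positive definite. Its minimizer over $\operatorname{col}G$ and its negative gradient there are the projections of $v$ and $u$ onto $E$. Since $v\perp\mathcal B$ and $u\perp\mathcal A$, the first assertion follows.

For the second, add an independent standard Gaussian vector in $\mathcal A+\mathcal B$ to the vector in Theorem 2(i). The matrix $\Gamma$ arises from $\nabla^2\Phi(v)$ by compressions and Schur complements that remove $j_0$ dimensions in total. Both operations interlace eigenvalues, since the inverse of a Schur complement is a compression of the inverse. ∎

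## Appendix B. Velocity of the central path

Subtracting $Z\theta_0$ from $Y$ does not change the residual path, so we take $\theta_0=0$.

### B.1 Auxiliary results

Let $\Xi=[\varepsilon,X,G]$. Let $\mathcal E$ be the event that
$$
|\Xi w|_1\ge cn|w|_2\quad\text{and}\quad|\Xi w|_2\le C\sqrt n\,|w|_2\qquad\text{for all }w\in\mathbb R^{p+1}. \tag{7}
$$

**Lemma 2.** *For suitable constants, $\mathbb P(\mathcal E)\to1$ uniformly in $d$. On $\mathcal E$, for every $0<h\le A$, we have $|\theta(h)|_2\le C$ and*
$$
\sum_is_i^2\le Cn,\qquad\#\{i:|r_i|\ge c,\ |u_i|\ge c\}\ge cn. \tag{8}
$$

*Proof.* The upper bound in (7) follows from the law of large numbers and the standard bound on the norm of a Gaussian matrix. The uniform law of large numbers in $\mathbb R^k$ gives $|Xw_X|_1\ge cn|w_X|_2$ for all $w_X$. Together these give the lower bound for unit vectors $w=(w_0,w_X,w_G)$ with $|w_0|+|w_G|_2\le c'$, when $c'$ is small.

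For any other unit vector, the coordinates of $\Xi w$ are independent, with densities bounded by $C$. The volume of the $\ell_1$ ball gives $\mathbb P(|\Xi w|_1\le\delta n)\le(C\delta)^n$. These vectors have a $c\delta$-net of size $(C/\delta)^{p+1}$. Since $n-p-1\ge c_*n/2$, the union bound is exponentially small for a small constant $\delta$. The upper bound in (7) extends the estimate from the net.

We have $c|x|-Ch\le f_h(x)-f_h(0)\le|x|$. Comparing $\theta(h)$ with zero gives $|r|_1\le Cn$. Then (7) gives $|\theta(h)|_2\le C$, $|r|_2\le C\sqrt n$, and $|r|_1\ge cn$. By Cauchy–Schwarz, at least $cn$ residuals exceed a constant in absolute value. Since $h\le A$, the same holds for the corresponding $u_i$. ∎

We use the Vapnik–Chervonenkis relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets of bounded VC dimension, with probability at least $1-n^{-12}$, every set of probability $\pi$ in the class contains between $n\pi/2-C\ell$ and $2n\pi+C\ell$ of $n$ i.i.d. points.

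**Lemma 3.** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^n$, independent of $(X,\varepsilon)$. Put $\bar X=[X,\zeta]$ and fix $R\ge1$. With probability at least $1-Cn^{-12}$, we have $|\zeta|_2\le2\sqrt n$ and $\max_i|\bar X_i|_2\le C\sqrt\ell$, and the following hold for every $e=\varepsilon-\bar X\bar a$ with $|\bar a|_2\le R$.*

*(a) Every interval $I$ contains at most $C(n|I|+\ell)$ of the $e_i$.*

*(b) For each $w\in\mathbb R^{k+1}$ there is a sign $\varsigma$ with the following property. For every interval $I\subseteq[-R,R]$ with $n|I|\ge C\ell$, at least $cn|I|$ indices satisfy*
$$
e_i\in I,\qquad\varsigma\bar X_i^{\rm T}w\ge c|w|_2+R|w_{k+1}|.
$$

*Proof.* The first two bounds are sub-Gaussian tail bounds. The sets in (a) and (b) are intersections of at most three half-spaces in $\mathbb R^{k+2}$, so it suffices to bound their probabilities. The bounded density gives (a).

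For (b), write $w=(w_X,w_{k+1})$. The Paley–Zygmund inequality gives a sign $\varsigma$ for which $\varsigma X_1^{\rm T}w_X\ge c|w_X|_2$ with probability at least $c$. Independently, $\varsigma w_{k+1}\zeta_1\ge(R+1)|w_{k+1}|$ with probability at least $c$. Restricting $\bar X_1$ to a large fixed ball retains half of the joint probability. On that ball, the lower bound on $\rho$ gives $e_1\in I$ with conditional probability at least $c|I|$. ∎

### B.2 Proof of Theorem 1

Steps 1–6 show that, for each fixed $h\in[n^{-A},A]$,
$$
\mathbb P\big(\mathcal E\cap\{|Pb|_\infty>C\ell^2\}\big)\le Cn^{-4}. \tag{9}
$$

**Step 1. The residuals.** Condition on $(X,\varepsilon)$. Apply Lemma 1 with $\Phi(v)=\sum_if_h(\varepsilon_i-v_i)$, $\mathcal A=\operatorname{col}X$, $\mathcal B=\{0\}$, and the projection of $G$ onto $\mathcal A^\perp$. The degenerate case requires $\varepsilon\in\operatorname{col}X$, which has probability zero. We obtain
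$$
e:=r+\lambda u=\varepsilon-\bar X\bar a,\qquad\bar X=[X,\zeta],\qquad\bar a=(a,t),
$$
for some $a\in\mathbb R^k$. Here $t$ is the norm of the Gaussian block of $\theta(h)$. Put $\nu=\lambda/t=\sqrt d/|u|_2$. On $\mathcal E$, Lemma 2 bounds $t$, $\nu$, and $\lambda$ by a constant. If also $|\zeta|_2\le2\sqrt n$, then $|Xa|_2\le C\sqrt n$, and (7) gives $|\bar a|_2\le C$.

Let $\mathcal F$ be the event that these bounds, (8), and the conclusions of Lemma 3 hold. The constant $R$ is chosen in Step 2. The law of $(X,\varepsilon,\zeta)$ is at most $C\sqrt n$ times the law in Lemma 3. Hence $\mathbb P(\mathcal E\setminus\mathcal F)\le Cn^{-11}$.

Now condition on $(X,\varepsilon,x,\zeta)$, with $x$ as in Theorem 2. These variables determine $\mathcal F$, $r$, $u$, and $S$, and we assume that $\mathcal F$ holds. Define the orthogonal subspaces
$$
\mathcal A'=\operatorname{col}[X,\ \zeta+\nu u],\qquad\mathcal B'=\operatorname{span}(u).
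$$
Then $\operatorname{col}Z=\mathcal A'\oplus V'$, where $V'\subseteq(\mathcal A'+\mathcal B')^\perp$ has dimension $d-1$. By Theorem 2(iii), it suffices to prove $|Pb|_\infty\le C\ell^2$ with probability $1-Cn^{-11}$ when $V'$ is uniform. We work under that law through Step 6.

**Step 2. The velocity.** By (3), $\dot r$ minimizes $\frac12\sum_i(r_i-v_i)^2/s_i^2$ over $v\in\mathcal A'+V'$. The negative gradient there is $\psi=S^{-2}(r-\dot r)$. Apply Lemma 1 with $\mathcal A'$, $\mathcal B'$, and $d-1$ Gaussian columns, and write $\sigma^2$ for its parameter $\lambda$. This gives
$$
\dot r-\sigma^2\psi=\sigma\eta,\qquad\eta=D\xi+y,\qquad y=y_1+y_2,
$$
where $D\ge0$, $y_1\in\mathcal A'$, $y_2\in\mathcal B'$, and $\xi$ has density at most $C\sqrt n\,\phi$. In the degenerate case take $D=0$, $\sigma=1$, and an independent Gaussian $\xi$.

Define
$$
\pi_i=\frac{\sigma^2}{s_i^2+\sigma^2},\qquad\omega_i=\sqrt{\pi_i(1-\pi_i)},\qquad z=\omega\eta.
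$$
Solving coordinatewise gives
$$
Pb=\pi b+z,\qquad\dot r/\sigma=\omega b+(1-\pi)\eta,\qquad\sigma\psi=\omega b-\pi\eta.
$$
It remains to prove $|z|_\infty\le C\ell^2$.

We have $\dot r\perp\psi$, $\ y_1\perp\psi$, $\ y_2\perp\dot r$, and $y_1\perp y_2$. With $Q_1=\sum_i\pi_iy_{1i}^2$ and $Q_2=\sum_i(1-\pi_i)y_{2i}^2$, these relations give
$$
|z|_2^2=|\omega b|_2^2+\langle(1-2\pi)b,z\rangle, \tag{10}
$$
$$
Q_1+\langle y_1,\pi y_2\rangle=\langle y_1,\omega b\rangle-D\langle\xi,\pi y_1\rangle, \tag{11}
$$
$$
Q_2-\langle y_1,\pi y_2\rangle=-\langle y_2,\omega b\rangle-D\langle\xi,(1-\pi)y_2\rangle. \tag{12}
$$

We next bound $\sigma$ in the nondegenerate case. By Theorem 2(ii), the quantity $q$ of this second application exceeds $n^{-12}$ with probability $1-Cn^{-11}$. Hoeffding's inequality then places the mean of its Bernoulli sum within $\sqrt{6n\ell}$ of $d-2$. The interlacing in Lemma 1 gives $\sum_i\pi_i\le d+C\sqrt{n\ell}$. Hence
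$$
c_*n/2\le\sum_i(1-\pi_i)\le\sum_is_i^2/\sigma^2,
$$
and (8) gives $\sigma\le C$. This constant does not depend on $R$. We take $R$ larger than the constant bounds on $|\bar a|_2$, $\nu$, and $3(\sigma+h+\lambda+1)$.

**Step 3. Gaussian estimates.** Let $\mathcal S=\operatorname{col}[X,\zeta,u,b]$, and put $m_0=L+k+3$ with $L=\lceil C\ell\rceil$. Let $T$ index the $m_0$ largest $\omega_i$, and set
$$
N=|\omega|_2^2,\qquad N'=|\omega_{T^c}|_2^2.
$$
With probability $1-Cn^{-11}$, the following hold for all $\sigma>0$, all $y'\in\mathcal S$, and all intervals $I$:
$$
|\xi|_\infty\le C\sqrt\ell,\qquad\sum_{i:e_i\in I}\xi_i^2\le C(\#\{i:e_i\in I\}+\ell), \tag{13}
$$
$$
|\langle\xi,\Omega y'\rangle|\le C\sqrt\ell\,|\Omega y'|_2\quad\text{for }\Omega\in\{\pi,\ 1-\pi,\ \omega\mathbf 1_{T^c},\ \omega\pi\mathbf 1_{T^c}\}, \tag{14}
$$
$$
|\omega(\xi+y')|_2^2\ge cN'. \tag{15}
$$

It suffices to prove these for a standard Gaussian $\xi$, with failure probability $n^{-12}$. The bounds (13) involve $O(n^2)$ index sets and follow from chi-squared tails. For fixed $\Omega$, (14) bounds the projection of $\xi$ onto a space of dimension at most $k+3$.

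For fixed $\sigma$, the minimum over $y'$ of the left side of (15) is a positive semidefinite quadratic form in $\xi$. Its matrix differs from $\operatorname{diag}(\omega_i^2)$ by rank at most $k+3$. Its decreasing eigenvalues therefore satisfy $a_j\ge\omega_{(j+k+3)}^2$, where $\omega_{(1)}\ge\omega_{(2)}\ge\cdots$. Group the eigendirections into consecutive blocks of length $L$. With failure probability at most $ne^{-L/16}$, the projection of $\xi$ onto each complete block has squared norm at least $L/2$. The form is then at least $\frac12\sum_{j\ge L}a_j\ge N'/2$.

For uniformity, take a grid of mesh $n^{-2}$ in $\log\sigma$ between $\min_is_i/n$ and $n\max_is_i$. It has $O(n^2\ell)$ points. For any $\sigma>0$, each of $\pi$, $1-\pi$, $\omega$, and $\omega\pi$ agrees with a scalar multiple of its value at a grid point, up to coordinatewise relative error $Cn^{-2}$. Such errors change only the constants in (14) and (15). Since $\omega_i$ is unimodal in $s_i$, we can take $T$ to be a block of consecutive indices in the ordering of the $s_i$, which leaves at most $n$ choices. A union bound completes the verification.

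In particular, (15) gives
$$
D\sqrt{N'}\le C|z|_2. \tag{16}
$$
The next three steps are deterministic.

**Step 4. The weights.** For a large constant $C_1$, put
$$
\vartheta=\frac\sigma{\sigma+h},\qquad\Delta=\max\{\sigma+h+\lambda,\ C_1\ell/n\},\qquad m=n\Delta.
$$
Then $\ell\le m\le Cn$ and $\s igma/\Delta\le\vartheta$. By (2),
$$
\omega_i^2\le\pi_i\asymp\frac{\sigma^2}{(\sigma+h+|r_i|)^2}\le\vartheta^2. \tag{17}
$$
The numbers $e_i$, $r_i$, and $u_i$ have the same sign, and $|e_i|=|r_i|+\lambda|u_i|$ with $|u_i|<1$.

Call $i$ *near* if $|e_i|<2\Delta$, and *far* otherwise. By Lemma 3(a), there are at most $Cm$ near indices. A far index has $|r_i|\ge|e_i|/2$. Apply Lemma 3(a) on dyadic shells, using $\sum_{|e_i|>1}|e_i|^{-1}\le n$ for the outer part. This gives $\sum_{\rm far}|e_i|^{-1}\le Cn\ell$ and $\sum_{\rm far}e_i^{-2}\le Cn/\Delta$. Therefore
$$
\sum_{\rm far}\omega_i\le C\sigma n\ell,\qquad|\omega|_1\le C\vartheta m\ell,\qquad N\le\sum_i\pi_i\le C\vartheta^2m. \tag{18}
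$$

Let $\mathcal R_\pm=\{i:\pm e_i\in[2\Delta,3\Delta]\}$. On these sets $\Delta\le|r_i|\le3\Delta$, so $\omega_i\asymp\sigma/\Delta$ and $\pm u_i\ge c$. By Lemma 3, each has order $m$ elements, and at least $2m_0$ elements when $C_1$ is large. Hence
$$
N'\ge cm\sigma^2/\Delta^2,\qquad\text{that is,}\qquad\sigma n\le C\sqrt{mN'}. \tag{19}
$$
Use Cauchy–Schwarz on the near indices and (18)–(19) on the far ones. This gives
$$
|\omega_{T^c}|_1\le C\ell\sqrt{mN'},\qquad|\omega|_1\le C\ell\sqrt{mN}. \tag{20}
$$

**Step 5. The case $\Delta=C_1\ell/n$.** Write $y=\bar Xw+\kappa u$. Let $\varsigma$ be the sign given by Lemma 3(b) for $w$. Choose $\mathcal R\in\{\mathcal R_+,\mathcal R_-\}$ so that $\varsigma\kappa u_i\ge0$ on $\mathcal R$. Then $|y_i|\ge c(|w|_2+|\kappa|)$ for at least $cm$ indices in $\mathcal R$.

By (16) and (19), $D\sqrt m\le C(\Delta/\sigma)|z|_2$. Using (13), we obtain
$$
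\sqrt m\,(|w|_2+|\kappa|)\le C|y_{\mathcal R}|_2\le C|\eta_{\mathcal R}|_2+CD\sqrt m\le C(\Delta/\sigma)|z|_2.
$$
Thus $|\eta|_\infty\le C\sqrt{\ell/m}\,(\Delta/\sigma)|z|_2$. Splitting into near and far indices gives
$$
|z|_1\le C\sqrt m\,|z|_2+C\sigma n\ell\,|\eta|_\infty\le C\ell^{3/2}\sqrt m\,|z|_2.
$$
By (10) and (18), $|z|_2^2\le Cm+C|z|_1$. Since $m=C_1\ell$, we conclude that $|z|_2\le C\ell^2$.

**Step 6. The case $\Delta=\sigma+h+\lambda$.** Write $y_1=\bar Xw+\nu w_{k+1}u$ and $y_2=\kappa u$. Let $c_2=\min\{g(1),-g(-1)\}\in(0,1)$. If $|r_i|>\sigma+h$, then $|e_i|>c_2\Delta$. Hence $\pi_i\ge c\vartheta^2$ whenever $|e_i|\le c_2\Delta$. By Lemma 3(b) and $\nu\le R$, at least $cm$ of these indices have $|y_{1i}|\ge c|w|_2$. Together with (8) and $\sigma\le C$, this gives
$$
Q_1\ge c\vartheta^2m|w|_2^2,\qquad Q_2\ge cn\kappa^2. \tag{21}
$$

Put $U=|\omega|_1/(\vartheta\sqrt m)$. By (18) and (20),
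$$
U\le C\ell\min\{\sqrt m,\ \sqrt N/\vartheta\}. \tag{22}
$$
We have $|y_1|_\infty\le C\sqrt\ell\,|w|_2$, $\ |\pi y_1|_2\le C\vartheta\sqrt{Q_1}$, and $|(1-\pi)y_2|_2\le\sqrt{Q_2}$. By (14) and (21), the right sides of (11) and (12) are therefore at most
$$
C\sqrt\ell\,(U+\vartheta D)\sqrt{Q_1}\qquad\text{and}\qquad C\sqrt\ell\,(U+D)\sqrt{Q_2},
$$
respectively. The cross terms cancel when (11) and (12) are added. It follows that $\sqrt{Q_2}\le C\sqrt\ell\,(U+D)$, and so $|\kappa|\le C\sqrt{\ell/n}\,(U+D)$.

By Cauchy–Schwarz and (18), $|\langle y_1,\pi y_2\rangle|\le C\vartheta\sqrt m\,|\kappa|\sqrt{Q_1}$. Returning to (11), we get $\sqrt{Q_1}\le C\sqrt\ell\,(U+\vartheta D)$. Now (21) yields
$$
|y|_\infty\le C\frac\ell{\sqrt m}\Big(\frac U\vartheta+D\Big). \tag{23}
$$

Split the inner product in (10) over $T$ and $T^c$. Use Cauchy–Schwarz on $T$, and use (14) for the Gaussian part on $T^c$. Then (16), (20), (22), and (23) give
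$$
\begin{aligned}
|z|_2^2&\le CN+C\sqrt{m_0}\,|z|_2+CD\sqrt{\ell N'}+C|\omega_{T^c}|_1|y|_\infty\\
&\le C\ell^3N/\vartheta^2+C\ell^2|z|_2.
\end{aligned}
$$
Hence
$$
|z|_2\le C\ell^{3/2}\sqrt N/\vartheta+C\ell^2. \tag{24}
$$

By (17), $N-N'\le C_2\ell\vartheta^2$ for a constant $C_2$. If $N\le2C_2\ell\vartheta^2$, then (24) gives $|z|_2\le C\ell^2$. Otherwise $N'\ge N/2\ge C_2\ell\vartheta^2$, and (16) and (24) give $\vartheta D\le C\ell^{3/2}$. In that case (13), (17), (22), and (23) give
$$
|z|_\infty\le C\vartheta D\sqrt\ell+C\frac\ell{\sqrt m}(U+\vartheta D)\le C\ell^2.
$$
This proves (9).

**Step 7. All bandwidths.** By (3) and (4), the matrix $\Lambda=\operatorname{diag}(\dot s_i/s_i)$ has operator norm at most $C\sqrt n$. Moreover,
$$
\dot P=-(I-P)\Lambda P-P\Lambda(I-P),\qquad\dot b=Pb-\Lambda b.
$$
Thus $Pb$ is $Cn$-Lipschitz in $\log h$. Apply (9) on a grid of mesh $1/n$ in $\log h$, which has $O(n\ell)$ points. Lemma 2 completes the proof. ∎

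## Appendix C. Exact solution

### C.1 Proof of Theorem 3

Part (i) is a count of the steps. On $\mathcal E$, (7) gives $c\le h_0\le C$. We work on $\mathcal E$ and on the event of Theorem 1, with $A\ge17$ larger than this upper bound. Steps 1 and 2 prove that the residual vector $r^{(j)}$ computed at bandwidth $h_j$ satisfies
$$
|r_i^{(j)}-r_i(h_j)|\le s_i(h_j)/100\qquad\text{for all }i. \tag{25}
$$

**Step 1. Phase 1.** Let $\Pi_Z$ project onto $\operatorname{col}Z$. An update multiplies the residual error by $I-h_0\Pi_Z\bar W$, where $\bar W$ is the average of $\operatorname{diag}(f_{h_0}'')$ over the segment from the current residual to $r(h_0)$. Since $0\le h_0f_{h_0}''\le1/8$, the Euclidean error does not increase. All these segments therefore lie in the ball of radius $C\sqrt n$ about zero.

For $r'$ in this ball and $v\in\operatorname{col}Z$, Cauchy–Schwarz and (7) give
$$
\sum_i\frac{v_i^2}{s_{h_0}(r_i')^2}\ge\frac{|v|_1^2}{\sum_is_{h_0}(r_i')^2}\ge c|v|_2^2.
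$$
Each update thus contracts the error by a factor $1-c$. The final error is at most $Cn^{1/2-cK}$, which gives (25) for $j=0$ when $K_0$ is large.

**Step 2. Phase 2.** Theorem 1 and (4) show that, for large $K_0$,
$$
|r_i(h_j)-r_i(h_{j-1})|\le s_i(h_{j-1})/100,\qquad0.99\le s_i(h_j)/s_i(h_{j-1})\le1.01.
$$
Suppose (25) holds at $j-1$. Then $|\bar r_i-r_i(h_j)|\le0.021\,s_i(h_j)$. Since $s_{h_j}$ is 1-Lipschitz, $\bar s_i/s_i(h_j)$ lies in $[0.97,1.03]$. Hence $r_i(h_j)\in I_i$ for all $i$, and $\theta(h_j)$ is a fixed point of the inner iteration.

By (2), $F_i''/W_{ii}$ lies in $[(8/9)^2,(8/7)^2]$ on the whole real line. The inner iteration is therefore a global contraction with factor at most $1/3$ in the norm $\{\sum_i(Z_i^{\rm T}\theta)^2/\bar s_i^2\}^{1/2}$. The initial error in this norm is at most $\sqrt n/8$. After $\lceil\ell\rceil+5$ updates it is below $10^{-3}$, which gives (25) at $j$.

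**Step 3. At least $d-1$ residuals are small.** Fix a bandwidth $h$ in the grid from Step 7 of the proof of Theorem 1, and consider the application of Lemma 1 in Step 1 of that proof. By Theorem 2(ii), $q>n^{-4}$ at every grid point, with probability tending to one.

A Bernoulli sum equal to $d-1$ requires a success at some index $j\ge d-1$. Hence $q\le n\lambda\gamma_{d-1}$. Here $\lambda\le C$, and by Lemma 1, $\gamma_{d-1}$ is at most the $(d-1)$th largest of the numbers $h/s_i^2$. Thus at least $d-1$ indices have $s_i^2\le Cn^5h$.

Between grid points, $\log s_i$ changes by at most $Cn^{-1/2}$. The conclusion therefore holds at the final bandwidth $h_*\asymp n^{-16}$. By (25), these indices have computed residuals of size at most $Cn^{-11/2}$. They belong to $J$, so $|J|\ge d-1$.

**Step 4. Small residuals vanish at the optimum.** Let $R_i^+$ be the largest value of the $i$th residual over the minimizers of (1). Fix all the data except $\varepsilon_i$. If a minimizer has a positive $i$th residual, it remains a minimizer when $\varepsilon_i$ increases, because its optimality condition is unchanged. The set of values of $\varepsilon_i$ for which $0<R_i^+<n^{-3}$ therefore has diameter at most $n^{-3}$. The same argument applies to negative residuals.

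Since $\rho$ is bounded, the following holds with probability $1-Cn^{-2}$. For every $i$, either all minimizers fit scenario $i$ exactly, or some minimizer has $|r_i^*|\ge n^{-3}$.

In the second case choose $u^*\in\partial f(r^*)$ with $Z^{\rm T}u^*=0$. At the bandwidth $h_*$, the vectors $r-r^*$ and $u-u^*$ are orthogonal. Hence
$$
\sum_jr_j^*(u_j^*-u_j)=\sum_jr_j(u_j^*-u_j)\le Cnh_*.
$$
The last inequality uses $x\{\tau-g(x/h)\}\le Ch$ for $x\ge0$, and its counterpart for $x\le0$.

Every term on the left is nonnegative, so $|u_i^*-u_i|\le Cn^4h_*$. Since $r_i^*\ne0$, the value $u_i^*$ is an endpoint of $[\tau-1,\tau]$, and $|u_i^*-u_i|\ge ch_*/(h_*+|r_i|)$. It follows that $|r_i|\ge cn^{-4}$. By (2), $s_i\le Ch_*+|r_i|$. So (25) shows that the computed residual also exceeds $cn^{-4}$ in absolute value, and $i\notin J$.

Thus every minimizer satisfies the constraints of Phase 3. Almost surely, any $d-1$ rows of $G$ are linearly independent. By Step 3, the feasible set has dimension at most $p-(d-1)=k+1$. None of the events used depends on $K$. ∎

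### C.2 Proof of Corollary 1

Take $K=\log\log n$. We use fast subspace embeddings (Woodruff, 2014, Section 2.1). For any matrix $M$ with $n$ rows and at most $p+1$ columns, they produce a matrix between $0.99M^{\rm T}M$ and $1.01M^{\rm T}M$ in the semidefinite order. The cost is $\tilde O(np+p^\alpha)$, and the failure probability is at most $n^{-2}$.

Applied to $[Z,Y]$, this gives an initial fit whose residual norm is within a constant factor of the least-squares value. That is all Phase 1 requires. Replace $Z^{\rm T}Z$ and each $Z^{\rm T}WZ$ by such an approximation, and measure errors in the norm it defines. The contraction factor in Phase 1 remains $1-c$. In Phase 2 the relevant eigenvalues lie in $[0.78,1.32]$, so the factor remains below $1/3$. Hence (25) and the rest of the proof are unchanged.

Each inversion costs $O(p^\alpha)$, and each update costs $O(np)$. Almost surely no $p+1$ scenarios can be fitted exactly, so $|J|\le p$. Parametrizing the affine set and forming the final problem cost $O(p^\alpha+np)$. Solving it costs $O(n)$. ∎
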